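# When does the Stein iteration reach the maximum likelihood estimator?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stein's method of moments comes with an iteration: compute the optimal test functions at the current estimate, solve the empirical Stein identity, and repeat. Convergence to the maximum likelihood estimator (MLE) is known only with probability tending to one, on a compact parameter set and under a correct model. We ask what happens for the sample actually observed. For the gamma and beta families we prove, by contraction in Hilbert's projective metric, that the iteration converges for every non-constant sample and every starting value. No exponential family on an interval with three or more parameters converges unconditionally, and among two-parameter Pearson families the property characterises the normal, gamma and beta laws. Failure can also be typical. In the quartic exponential model with a barrier of height $H$, the MLE is an unstable fixed point up to the sharp sample size $\exp((c_*+o(1))H)$, where $c_*=(2\cos(\pi/9)-1)^2\approx0.773$. The two-step Stein estimator is inefficient there at every sample size $e^{cH}$ with $0<c<1$, even if its first step is the true parameter.

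## 1 Introduction

An efficient estimating equation usually depends on the unknown parameter. One therefore inserts a preliminary estimate, solves, and possibly repeats. In Stein's method of moments (SMOM), introduced by Ebner, Fischer, Gaunt, Picker and Swan [6], each step solves an empirical Stein identity whose test functions are the *optimal functions* at the previous estimate. For the standard models this is a linear system, and the fixed points are the roots of the likelihood equations. We call the procedure the *Stein iteration*.

By [6, Theorem 3.15], the iteration converges to the MLE on events whose probability tends to one. That theorem requires a correct model, existence of the iterates, a compact set of starting values and an invertibility condition on that set. It makes no statement about a given data set, although small samples are a main motivation for SMOM. Later work connects SMOM to score matching and studies asymptotic variances [13, 16, 17]. We know of no further result on the iteration.

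The convergence results for related procedures in [5, 8, 10] are also asymptotic, and an analogous iteration for dynamic games is known to fail in some models [18]. For the gamma and beta families there are dedicated algorithms for the MLE (see, for example, [15]), and we do not claim to compute it faster. The interest of the Stein iteration is that each iterate is itself a Stein estimator. In particular, one step is the two-step estimator of [6].

We obtain three results.

1. For the gamma and beta families, the iteration stays in the parameter space and converges to the MLE for every non-constant sample and every starting value (Theorems 3.3 and 3.4).
2. Unconditional convergence is impossible in exponential families with three or more parameters. Among Pearson families it holds only for the normal, gamma and beta laws (Theorem 3.6 and Corollary 3.7).
3. In the quartic exponential model, the asymptotic conclusions of [6] take effect only at exponentially large sample sizes, whose exponents we determine (Theorem 4.1).

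Together with two direct calculations in Section 4, these results decide whether the iteration always works in each family treated in [6], except Student's $t$.

*Notation.* We write $\overline{g(X)}=n^{-1}\sum_{i=1}^n g(X_i)$. A prime denotes a derivative in the sample variable, $\psi$ is the digamma function and $(x)_j$ is the rising factorial. The variables $E_1,E_2$ are independent standard exponentials. Except in Theorem 4.1, the sample is deterministic.

## 2 Elements of Stein's method of moments

Let $p_\theta$, $\theta\in\Theta\subset\mathbb R^p$, be positive densities on $(a,b)$ with distribution functions $P_\theta$. The Stein operator and the optimal functions of [6] are

$$\mathcal A_\theta f=\frac{(\tau_\theta p_\theta f)'}{p_\theta},\qquad f_\theta=\frac{\partial_\theta P_\theta}{\tau_\theta p_\theta},$$

so that $\mathcal A_\theta f_\theta=\partial_\theta\log p_\theta$. We denote by $L_n(\theta)$ the solution $\eta$ of

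$$\overline{\mathcal A_\eta f_\theta(X)}=0. \tag{1}$$

The Stein iteration is $\theta^{(m+1)}=L_n(\theta^{(m)})$.

We mostly consider exponential families $p_\theta=h\exp(\theta^\top T-\kappa(\theta))$. Here $h>0$ and $T$ are smooth, $1,T_1,\dots,T_p$ are linearly independent, and $\Theta\neq\emptyset$ is the interior of the natural parameter space. We take $\tau_\theta=\tau>0$; a factor depending only on $\theta$ does not affect (1). Put

$$\mu=\nabla\kappa,\qquad I=\nabla^2\kappa,\qquad V_\theta(x)=-\tau(x)f_\theta(x)=\frac1{p_\theta(x)}\int_x^b(T-\mu(\theta))\,p_\theta .$$

The MLE $\hat\theta_n$ is the solution in $\Theta$ of $\mu(\theta)=\overline{T(X)}$, if there is one. Since $\mathcal A_\eta f=\mathcal A_\theta f+\tau f\,T'^\top(\eta-\theta)$, equation (1) gives

$$L_n(\theta)=\theta+K_n(\theta)^{-1}\big(\overline{T(X)}-\mu(\theta)\big),\qquad K_n(\theta)=\overline{V_\theta(X)T'(X)^\top}. \tag{2}$$

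The matrix $K_n$ does not depend on $\tau$ and is unchanged by a diffeomorphism of the sample space. An invertible affine change of $T$ only conjugates $L_n$.

By a *Pearson family* we mean an exponential family with operator

$$\mathcal A_\theta f(x)=\tau(x)f'(x)+(\theta_1+\theta_2x)f(x),$$

where $\tau$ is a fixed polynomial of degree at most two that is positive on $(a,b)$. Thus $h=1/\tau$ and $T'=(1,x)^\top/\tau$. An exponential family is *truncated* if $T$ and $\log h$ extend smoothly to a finite endpoint.

**Example 2.1** (Normal distribution). The optimal functions span $\{1,x\}$ for every $\theta$, so the first iterate is the MLE.

**Example 2.2** (Gamma and beta distributions). In the usual parameters $(\alpha,\beta)\in(0,\infty)^2$, the operators are

$$xf'(x)+(\alpha-\beta x)f(x)\qquad\text{and}\qquad x(1-x)f'(x)+(\alpha-(\alpha+\beta)x)f(x).$$

Both families are regular and $T$ traces a strictly convex curve. Hence the MLE exists for every non-constant sample [1, Chapter 9]. The Nakagami and generalised logistic families are monotone images of these two and have the same iterations.

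## 3 The Stein iteration at a fixed sample

### 3.1 Definition and properties

**Assumption 3.1.** For every $c\in\mathbb R^p\setminus\{0\}$, the function $c^\top T'$ has at most $p-1$ zeros in $(a,b)$.

This holds for all Pearson families and all exponential polynomial models.

**Theorem 3.2.** *The matrix $K_n(\theta)$ is invertible for every $\theta\in\Theta$ and every sample with at least $p$ distinct values if and only if Assumption 3.1 holds. In that case $\mathbb E_{\theta_0}[V_\theta T'^\top]$ is also invertible whenever it exists.*

The second statement verifies the invertibility condition in [6, Assumption 3.14(c)].

We call a family *unconditionally convergent* if, for every sample with at least $p$ distinct values,

- $K_n$ is invertible throughout $\Theta$, and
- whenever $\hat\theta_n$ exists, the iteration stays in $\Theta$ and converges to $\hat\theta_n$ from every starting value.

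Let $\varrho_n$ be the spectral radius of the Jacobian $DL_n(\hat\theta_n)$. The MLE is *attracting* if $\varrho_n<1$ and *unstable* if $\varrho_n>1$. By (2),

$$DL_n(\hat\theta_n)=\mathrm{Id}-K_n(\hat\theta_n)^{-1}I(\hat\theta_n). \tag{3}$$

### 3.2 Global convergence

For two points $(\alpha,\beta)$ and $(\tilde\alpha,\tilde\beta)$ of $(0,\infty)^2$, put $\xi_1=\log(\alpha/\tilde\alpha)$ and $\xi_2=\log(\beta/\tilde\beta)$, and define their distance by

$$d=\max(0,\xi_1,\xi_2)-\min(0,\xi_1,\xi_2).$$

This is Hilbert's projective metric on the vectors $(1,\alpha,\beta)$.

**Theorem 3.3** (Gamma distribution). *For every non-constant sample in $(0,\infty)$, the map $L_n$ sends $(0,\infty)^2$ into the ray $\{(\alpha,\alpha/\overline X):\alpha>0\}$. On this ray it is a contraction for $d$ with constant $3/4$. Hence, for every starting value and all $m\ge1$,*

$$d(\theta^{(m)},\hat\theta_n)\le(3/4)^{m-1}d(\theta^{(1)},\hat\theta_n).$$

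**Theorem 3.4** (Beta distribution). *For every non-constant sample in $(0,1)$, the map $L_n$ sends $(0,\infty)^2$ into itself, and*

$$d(L_n(\theta),L_n(\tilde\theta))<d(\theta,\tilde\theta)\qquad\text{for all }\theta\ne\tilde\theta .$$

*The iteration converges geometrically to $\hat\theta_n$ from every starting value. No Lipschitz constant smaller than one is valid for all samples, even when $n=2$.*

These theorems need no assumption on how the data arose, so they cover dependent and misspecified data. They also show that the gamma and beta two-step estimators of [6] always lie in the parameter space. Each is strictly closer to the MLE than its first step, unless that step already equals the MLE. (The logarithmic first step used in [6] for the gamma family lies on the ray.)

Obtaining contraction in Hilbert's metric from monotonicity and homogeneity is classical [2, 14]. The difficulty is to establish the monotonicity, since [6] gives the beta optimal functions as differences involving ${}_3F_2$ series. The key is the following representation.

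**Lemma 3.5.** *For the beta family put $s=\alpha+\beta$, $u=-\alpha f_\theta^{(1)}$ and $v=\beta f_\theta^{(2)}$. Let $S_r$ be the number of heads in $r$ tosses of a coin with heads probability $x$. Set $\alpha_r=\alpha+S_r$, $\beta_r=\beta+r-S_r$ and $s_r=s+r$. Then*

$$u(x)=\sum_{r\ge0}\mathbb E\frac{\alpha}{\alpha_rs_r},\qquad v(x)=\sum_{r\ge0}\mathbb E\frac{\beta}{\beta_rs_r}, \tag{4}$$

$$s\,x(1-x)\,(uv'-u'v)(x)=\sum_{r\ge0}\mathbb E\frac{\alpha\beta s}{\alpha_r\beta_rs_r}. \tag{5}$$

The optimal functions are thus sums along the path of Bayesian updates of the beta law, and every term in (5) is non-decreasing in $\alpha$ and $\beta$. The functions $V_\theta$ also occur as implicit reparameterisation gradients [7, 9] and as derivatives of Wasserstein scores [16]. We have not seen (4) or (5) in that literature.

### 3.3 Instability

**Theorem 3.6.** *Let an exponential family satisfy Assumption 3.1 and one of the following conditions:*

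1. *$p\ge3$;*
2. *$p=2$ and the family is truncated;*
3. *it is the Pearson family on $\mathbb R$ with $\tau(x)=1+x^2$.*

*Then, for every $\varrho>1$ and all sufficiently large $n$, there is a non-empty open set of samples on which $\hat\theta_n$ exists and $\varrho_n>\varrho$. For each such sample there are starting values arbitrarily close to $\hat\theta_n$ from which the iteration leaves $\Theta$ or does not converge to $\hat\theta_n$.*

An open set of samples has positive probability under every parameter value. In these families, therefore, the events in [6, Theorem 3.15] cannot be replaced by events of probability one that work for all nearby starting values. This includes the truncated normal, the truncated inverse gamma and the exponential polynomial models with $p\ge2$.

**Corollary 3.7.** *No exponential family with $p\ge3$ is unconditionally convergent. A Pearson family is unconditionally convergent if and only if a Möbius change of variable turns it into the normal, gamma or beta family.*

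## 4 Applications

### 4.1 Exponential polynomial models

The samples used to prove Theorem 3.6 are clustered and may be very unlikely. We now show that instability can hold with probability tending to one.

Consider the densities proportional to $\exp(\theta_1x+\dots+\theta_4x^4)$ on $(0,\infty)$, as in [6, Section 4.3]. Let $X_1,\dots,X_n$ be i.i.d. with density proportional to

$$\exp\big(-H(x-1)^2(x-3)^2\big).$$

Denote the corresponding parameter by $\theta_0$ and put $\|\xi\|_0^2=\xi^\top I(\theta_0)\xi$. For $c\ge0$ define

$$z_c=(1-\sqrt c)_+^{1/2},\qquad \nu(c)=1-\tfrac12(3z_c-z_c^3).$$

**Theorem 4.1.** *Let $n,H\to\infty$ with $(\log n)/H\to c\in[0,\infty)$.*

*(a) The MLE exists with probability tending to one, and $\sqrt n\,\|\hat\theta_n-\theta_0\|_0=O_{\mathbb P}(1)$.*

*(b) We have $\varrho_n\to1/\nu(c)-1$ in probability, the limit being infinite for $c=0$. Hence, with probability tending to one, the MLE is unstable if $c<c_*$ and attracting if $c>c_*$, where*

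$$c_*=(2\cos(\pi/9)-1)^2\approx0.773 .$$

*(c) If $0<c<1$, then $\sqrt n\,\|L_n(\theta_0)-\theta_0\|_0\to\infty$ in probability. If $c>1$, then $\sqrt n\,\|L_n(\theta_0)-\hat\theta_n\|_0\to0$ in probability.*

The mechanism is that $K_n$ is an importance sampling estimate of $I$. Part of the integral being estimated lies between the two modes, where observations are rare. The threshold $c_*$ is reached when the sample covers half of that part. Cut-offs on the logarithmic scale are familiar in importance sampling [3].

Koehler, Heckett and Risteski [12] showed that bottlenecks can inflate the asymptotic variance of score matching. Theorem 4.1 shows that the optimal functions, which lose nothing asymptotically, are still affected by the bottleneck until $n$ is exponentially large.

### 4.2 Cauchy distribution

Write $z=\mu+\mathrm i\gamma$ for location and scale, and denote complex conjugation by a star. The operator of [6] is $|x-z|^2f'(x)$. The optimal functions span the real and imaginary parts of $1/(x-z)$, so $w=L_n(z)$ solves

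$$\overline{(X-w)(X-w^*)/(X-z)^2}=0 .$$

Put $\zeta=(X-z^*)/(X-z)$. The likelihood equation is $\overline\zeta=0$. Since $1/(X-z)=(\zeta-1)/(z-z^*)$, linearising at a root gives

$$dw^*-\overline{\zeta^2}\,dw+2\,\overline{\zeta^2}\,dz=0 .$$

Let $r=|\overline{\zeta^2}|$, which is less than one if the sample has three distinct values. The eigenvalues of $DL_n$ are then $2r/(1+r)$ and $-2r/(1-r)$. Thus the MLE is unstable exactly when $r>1/3$.

For the sample $(-9,-4,4,9)$, the root $z=6\mathrm i$ is the MLE by unimodality [4]. Here $r=119/169$ and $\varrho_n=119/25$.

### 4.3 Lomax distribution

This is the family used in [6] to illustrate the iteration. The operator is $(x+\lambda)f'-\alpha f$. With $Y=\lambda/(\lambda+X)$, the optimal functions span $\log Y$ and $1-Y$. Writing $L_n(\alpha,\lambda)=(\alpha_+,(1+\epsilon)\lambda)$, equation (1) becomes

$$1+\epsilon\overline Y=-\alpha_+\overline{\log Y},\qquad \overline Y+\epsilon\overline{Y^2}=\alpha_+(1-\overline Y).$$

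Eliminate $\alpha_+$ and use $\lambda\,\partial_\lambda Y=Y(1-Y)$. At the MLE we have $\hat\alpha=\overline Y/(1-\overline Y)$, and the eigenvalues of $DL_n$ are $0$ and

$$2+\hat\alpha-\frac{\overline Y(1-\overline Y)}{\overline{Y^2}-\overline Y^2}.$$

Take the sample $(1,\dots,1,M)$ with $M>1$ and $n\ge5$. Then $0<\overline{Y^2}-\overline Y^2\le\overline Y^2/(n-1)$, so the second eigenvalue is at most $2+\hat\alpha-(n-1)/\hat\alpha$. This is less than $-1$ if $\hat\alpha<1$.

For large $M$ the MLE exists and satisfies $\hat\alpha<1$. To see this, put $\ell=\prod_iX_ip_\theta(X_i)$ and $\Lambda(x)=\alpha\log(1+x/\lambda)$, so that $xp_\theta(x)\le\Lambda e^{-\Lambda}\le1$.

- If $\alpha\ge1$, then either $\Lambda(1)\le\alpha/\lambda\le M^{-1/2}$ or $\Lambda(M)\ge\log(1+\alpha M/\lambda)\ge\frac12\log M$. In both cases $\ell\le M^{-1/2}\log M$.
- At $(\alpha,\lambda)=(1/\log M,1)$, the value of $\ell$ is of the larger order $(\log M)^{-n}$.
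- For $\alpha\le1$ we have $xp_\theta(x)\le\min\{\alpha,\,x/\lambda,\,1/\log(1+x/\lambda)\}$, so the maximum is attained.

A single large observation can therefore make the MLE unstable.

## 5 Discussion

For the gamma and beta families and their monotone images, the Stein iteration can be run without safeguards. In the other exponential families considered here, it is advisable to compute the matrix (3) before relying on the iteration.

We have not treated Student's $t$, nor classified the untruncated two-parameter exponential families outside the Pearson class. We also do not know whether Theorem 3.4 extends to the Dirichlet distribution. The obstruction in Theorem 3.6 concerns a one-dimensional sample space and does not exclude this.

## A Proofs

### A.1 Proof of Theorem 3.2

Suppose that Assumption 3.1 holds and let $c\neq0$. The function $p_\theta\,c^\top V_\theta$ tends to zero at both endpoints and has derivative $-c^\top(T-\mu)p_\theta$. If it had $p$ zeros in $(a,b)$, two applications of Rolle's theorem would give $p$ zeros of $c^\top T'$. Hence

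$$\Delta(x_1,\dots,x_p)=\det[V_\theta(x_j)]_j\,\det[T'(x_j)]_j$$

is non-zero at distinct points. It is symmetric and continuous, and the set $\{x_1<\dots<x_p\}$ is connected, so it has one sign. The Cauchy–Binet formula

$$\det\int V_\theta T'^\top dQ=\frac1{p!}\int\Delta\,dQ^{\otimes p}$$

gives both invertibility statements.

Conversely, if $c^\top T'$ vanishes at $p$ distinct points, then $K_nc=0$ for the sample formed by these points. ∎

### A.2 Proof of Theorem 3.3

*The optimal functions.* We have $f^{(2)}_\theta=1/\beta$. Let $B=1-e^{-E_2/\alpha}$, which has density $\alpha(1-b)^{\alpha-1}$ on $(0,1)$, and put

$$g(y)=\mathbb E\log\Big(1+\frac{E_1}{yB}\Big)=\int_0^\infty e^{-yt}\rho(t)\,dt,\qquad \rho(t)=\mathbb E\frac1{t+B}.$$

Integrating $\partial_b[(1-b)^\alpha/(t+b)]$ over $(0,1)$ gives $\alpha\rho-((1+t)\rho)'=\alpha/t$. For $\beta=1$,

$$\mathcal A_\theta g(y)=\int_0^\infty\rho(t)\,[\alpha+(1+t)\partial_t]e^{-yt}\,dt .$$

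Since $t\rho(t)\to0$ as $t\to0$, integration by parts yields

$$\mathcal A_\theta g(y)-\mathcal A_\theta g(1)=\alpha\int_0^\infty\frac{e^{-yt}-e^{-t}}t\,dt=-\alpha\log y .$$

Also $0<g(y)\le g(1)+|\log y|$, so $y^\alpha e^{-y}g(y)$ vanishes at both endpoints. Thus $\mathcal A_\theta g$ has mean zero and equals $-\alpha$ times the score for $\alpha$. By scaling, $f_\theta^{(1)}(x)=-g(\beta x)/\alpha$.

*The map.* Write $L_n(\theta)=(\alpha_+,\beta_+)$ and $\tilde g(x)=g(\beta x)$. The two equations in (1) give

$$\alpha_+=\beta_+\overline X,\qquad \beta_+=\frac{-\overline{X\tilde g'(X)}}{\overline{(\overline X-X)\tilde g(X)}}.$$

Numerator and denominator are positive because $g'<0$. So $L_n$ maps into the ray.

On the ray, set $Y=X/\overline X$, $Z=E_1/(\alpha B)$ and $N(y)=\mathbb E[Z/(Z+y)]$. Then

$$\alpha_+=\frac{\overline{N(Y)}}{\overline{(Y-1)\int_1^YN(t)\,dt/t}}. \tag{6}$$

*Contraction.* Let a dot denote $-\alpha\partial_\alpha$. With $\omega=E_2/\alpha$ we have $\dot Z/Z=1-\omega/(e^\omega-1)\in(0,1)$. This and Jensen's inequality give

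$$0\le\dot N(y)\le\mathbb E\frac{Zy}{(Z+y)^2}=-yN'(y)\le N(y)(1-N(y)). \tag{7}$$

Since $\alpha B\le E_2$, we have $N(1)\ge1/2$. Since $N$ is convex and $\overline Y=1$, also $\overline{N(Y)}\ge1/2$. By (7) and Jensen's inequality, the dotted logarithmic derivative of the numerator in (6) lies in $[0,1-\overline{N(Y)}]\subset[0,1/2]$.

For $y\ne1$, (7) gives

$$0\le\frac{\int_1^y\dot N(t)\,dt/t}{\int_1^yN(t)\,dt/t}\le\frac{N(1)-N(y)}{\log\frac{1-N(y)}{1-N(1)}}\le\frac{(1-N(y))+(1-N(1))}2\le\frac34,$$

because the logarithmic mean is at most the arithmetic mean. So the dotted logarithmic derivative of the denominator lies in $[0,3/4]$. Therefore $\partial\log\alpha_+/\partial\log\alpha\in[-1/2,3/4]$. The MLE is a fixed point on the ray, which completes the proof. ∎

### A.3 Proof of Lemma 3.5

Let $\tilde u$ be the first series in (4). Keep $B=1-e^{-E_2/\alpha}$ and put $A=(e^{E_1/s}-1)/B$. Since $\alpha/(\alpha+j)=\mathbb E(1-B)^j$,

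$$\tilde u(x)=\sum_{r\ge0}\frac{\mathbb E(1-xB)^r}{s+r}=\mathbb E\int_0^\infty\frac{e^{-st}\,dt}{1-(1-xB)e^{-t}}=\mathbb E\log\Big(1+\frac Ax\Big). \tag{8}$$

This is finite and at most $\mathbb E\log(1+A)+|\log x|$. The terms of the series are convex in $x$, so it may be differentiated termwise.

The operator $\mathcal A_\theta$ multiplies $x^j(1-x)^{r-j}$ by $\alpha+j-(s+r)x$. Moreover, $x\,\mathbb E[1/\alpha_r]=\mathbb E[\psi(\alpha_{r+1})-\psi(\alpha_r)]$. Hence

$$\frac{\mathcal A_\theta\tilde u(x)}\alpha=\sum_{r\ge0}\mathbb E\Big[\frac1{s_r}-\frac x{\alpha_r}\Big]=\psi(\alpha)-\psi(s)+\lim_{r\to\infty}\mathbb E[\psi(s_r)-\psi(\alpha_r)]=\psi(\alpha)-\psi(s)-\log x. \tag{9}$$

The limit follows from Chebyshev's inequality for $S_r/r$ and the deterministic bound $\psi(\alpha_r)=O(\log r)$. The right side of (9) is minus the score for $\alpha$, and $x^\alpha\tilde u(x)\to0$ at zero. Thus $\tilde u=u$. The formula for $v$ follows from the symmetry $v(x;\alpha,\beta)=u(1-x;\beta,\alpha)$.

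The identity $\partial_\beta\partial_\alpha P_\theta=\partial_\alpha\partial_\beta P_\theta$ can be written as

$$\partial_\beta f^{(1)}_\theta+f^{(1)}_\theta\mathcal A_\theta f^{(2)}_\theta=\partial_\alpha f^{(2)}_\theta+f^{(2)}_\theta\mathcal A_\theta f^{(1)}_\theta.$$

Together with (4), this gives

$$x(1-x)(uv'-u'v)=-\beta\,\partial_\beta u-\alpha\,\partial_\alpha v=\sum_{r\ge0}\mathbb E\Big[\frac{\alpha\beta}{s_r^2}\Big(\frac1{\alpha_r}+\frac1{\beta_r}\Big)\Big].$$

Termwise differentiation is again justified by convexity. Since $\alpha_r+\beta_r=s_r$, this is (5). ∎

### A.4 Proof of Theorem 3.4

By (8) and symmetry, $u$, $-u'$, $v$ and $v'$ are positive. Hence so is

$$J(x,y)=u(x)v'(y)-u'(y)v(x).$$

*Step 1: the map in terms of $J$.* Solving (1) by Cramer's rule gives $L_n(\theta)=(F_1/F_0,F_2/F_0)$, where, with $\tau(x)=x(1-x)$,

$$F_1=\sum_{i,j}X_i\,\tau(X_j)\,sJ(X_i,X_j),\qquad F_2=\sum_{i,j}(1-X_i)\,\tau(X_j)\,sJ(X_i,X_j),$$

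$$F_0=\sum_{i,j:\,X_i<X_j}(X_j-X_i)\int_{X_i}^{X_j}sJ(X_i,y)\,dy .$$

Each $F_k$ is the integral of $sJ$ against a non-zero positive measure that does not depend on $\theta$. In particular $L_n(\theta)\in(0,\infty)^2$. Steps 2 to 4 show that

$$\partial_\alpha(sJ)\ge0,\qquad\partial_\beta(sJ)\ge0,\qquad(\alpha\partial_\alpha+\beta\partial_\beta)(sJ)<sJ. \tag{10}$$

*Step 2: the third inequality.* With $\omega_1=E_1/s$ and $\omega_2=E_2/\alpha$,

$$(\alpha\partial_\alpha+\beta\partial_\beta)\log A=-\frac{\omega_1}{1-e^{-\omega_1}}+\frac{\omega_2}{e^{\omega_2}-1}\in(-1-\omega_1,0).$$

Both $u=\mathbb E\log(1+A/x)$ and $-u'=\mathbb E[A/(x(x+A))]$ are expectations of increasing functions of $A$, so their derivatives in this direction are negative. By symmetry the same holds for $v$ and $v'$, and hence for $J$.

*Step 3: the Taylor coefficients.* Write $u=\sum_{k\ge0}u_k(1-x)^k$ and $v=\sum_{l\ge0}v_lx^l$. By (8), $ku_k=1-\mathbb E(1+A)^{-k}\in(0,1)$ for $k\ge1$. We claim that, for $k\ge1$,

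$$\partial_\beta\log u_k\ge-\frac1{s+1},\qquad\partial_\alpha\log u_k\ge-\frac1{s(s+1)}. \tag{11}$$

Comparing coefficients in (9) gives

$$(s+k)u_k-(\beta+k+1)u_{k+1}=\frac\alpha{k+1}.$$

The numbers $u_k-1/(k+1)$ satisfy the same recursion with right side $(1-\beta)/((k+1)(k+2))$. Iterating either recursion $N$ times leaves a remainder $O(N^{-\alpha})$. With $\pi_j=(\beta+k+1)_{j-1}/(s+k)_j$ we obtain

$$u_k=\alpha\sum_{j\ge1}\frac{\pi_j}{k+j}=\frac1{k+1}+(1-\beta)\sum_{j\ge1}\frac{\pi_j}{(k+j)(k+j+1)}. \tag{12}$$

The ratio $(s+k)\pi_j=(\beta+k+1)_{j-1}/(s+k+1)_{j-1}$ is non-decreasing in $\beta$. The first series therefore proves the first bound in (11).

For the second bound there are three cases. In the last two we use $0\le-\partial_\alpha\pi_j\le j\pi_j/(s+1)$.

- If $s\le1$, note that $A$ increases with $\alpha$ when $s$ is fixed. Hence $\partial_\alpha\log u_k\ge\partial_\beta\log u_k\ge-1/(s+1)\ge-1/(s(s+1))$.
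- If $\beta\ge1$, the second series in (12) gives $\partial_\alpha u_k\ge0$.
- If $\beta<1<s$, then $(1-\beta)s\le\alpha$, and the two series together give

$$-\partial_\alpha u_k\le\frac{1-\beta}{s+1}\sum_{j\ge1}\frac{\pi_j}{k+j}=\frac{1-\beta}{\alpha(s+1)}\,u_k\le\frac{u_k}{s(s+1)} .$$

This proves (11). The same bounds hold for $v_l$ with $\alpha$ and $\beta$ exchanged. Since $\frac1{s+1}+\frac1{s(s+1)}=\frac1s$, the product $s\,u_kv_l$ is non-decreasing in $\alpha$ and in $\beta$ for all $k,l\ge1$.

*Step 4: the first two inequalities.* The derivative $\partial_xJ(x,y)$ vanishes at $x=y$, so Taylor's formula gives

$$sJ(x,y)=sJ(y,y)+\int_y^x(x-t)\,s\big[u''(t)v'(y)-u'(y)v''(t)\big]\,dt .$$

The first term is non-decreasing in $\alpha$ and $\beta$ by (5). The second is a combination of the products $s\,u_kv_l$ with $k,l\ge1$, whose coefficients are non-negative and do not depend on $\theta$. Step 3 now completes the proof of (10).

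*Step 5: contraction.* Work in the coordinates $(\log\alpha,\log\beta)$, in which $d$ comes from a norm. By (10), the derivative of each $\log F_k$ in a direction $\xi\ne0$ is a convex combination of $0,\xi_1,\xi_2$ with positive weight on $0$. Any two of these derivatives therefore differ by strictly less than $\max(0,\xi_1,\xi_2)-\min(0,\xi_1,\xi_2)$.

Thus $DL_n$ has operator norm less than one everywhere, which gives the strict inequality in the theorem. Closed balls about the fixed point $\hat\theta_n$ are compact, convex and invariant. On each of them the Lipschitz constant is less than one, which gives geometric convergence.

*Step 6: sharpness.* Take $X_1=e^{-c_1/\epsilon}$ and $X_2=1-e^{-c_2/\epsilon}$ with $c_1,c_2>0$, and evaluate $u$ at the parameter $\epsilon\theta$. As $\epsilon\to0$, (8) gives

$$\epsilon u(X_1)\to\frac1s+c_1,\qquad\epsilon u(X_2)\to\frac1s,\qquad(\tau u')(X_1)\to-1,\qquad(\tau u')(X_2)\to0,$$

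with symmetric limits for $v$. Hence

$$\epsilon^{-1}L_2(\epsilon\theta)\to\frac{(2+c_2s,\ 2+c_1s)}{c_1+c_2+c_1c_2s}.$$

The limit map has a fixed point with $s=2/\sqrt{c_1c_2}$. Its Jacobian there has the eigenvalue $(\sqrt{c_1}-\sqrt{c_2})^2/(\sqrt{c_1}+\sqrt{c_2})^2$, which can be arbitrarily close to one. Since $d$ is scale invariant, a Lipschitz constant valid for all samples would pass to the limit. It cannot be less than one. ∎

### A.5 Proof of Theorem 3.6 and Corollary 3.7

*Cases 1 and 2.* We use the lower principal representation from [11, Chapter II]. Suppose that every non-trivial combination of $1,T_1,\dots,T_p$ has at most $p$ zeros on a compact interval $[a',b']$. Then every interior point of the convex hull of $T([a',b'])$ is the mean of $T$ under a probability measure with $\lfloor p/2\rfloor+1$ atoms, one of which is $a'$ when $p$ is even. The hypothesis follows here from Assumption 3.1 and Rolle's theorem.

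Fix $\theta\in\Theta$. Then $\mu(\theta)$ is such an interior point once $[a',b']$ is large enough. In case 1 there are at most $p-1$ atoms. In case 2, after a reflection if necessary, the truncated endpoint is $a$ and we take $a'=a$. There are then two atoms, and $V_\eta(a)=0$ for every $\eta\in\Theta$.

Round the weights to multiples of $1/n$. For large $n$, the resulting sample has $\overline{T(X)}$ in the open set $\mu(\Theta)$, and its matrix $K_n(\hat\theta_n)$ has rank at most $p-1$. By continuity and Theorem 3.2, all nearby samples of distinct points in $(a,b)$ satisfy

$$0<|\det K_n(\hat\theta_n)|<(\varrho+1)^{-p}\det I(\hat\theta_n).$$

So $K_n^{-1}I$ has an eigenvalue of modulus greater than $\varrho+1$, and (3) gives $\varrho_n>\varrho$.

*Case 3.* In the variable $z=\arctan x$ we have $T=(z,-\log\cos z)$ and $h=1$. At $\theta=(0,1-\epsilon)$ the density is proportional to $\cos^{\epsilon-1}z$. Define $z_0\in(0,\pi/2)$ by

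$$\log\cos z_0=\mathbb E_\theta\log\cos Z=\tfrac12\big[\psi(\tfrac\epsilon2)-\psi(\tfrac{1+\epsilon}2)\big]\sim-1/\epsilon\qquad(\epsilon\to0).$$

The sample $(-z_0,z_0)$ has MLE $\theta$. By symmetry $K_2$ and $I$ are diagonal. Using $t\le\frac\pi2\sin t$,

$$(K_2)_{11}=\cos^{1-\epsilon}z_0\int_{z_0}^{\pi/2}t\cos^{\epsilon-1}t\,dt\le\frac{\pi\cos z_0}{2\epsilon}\to0,$$

whereas $I_{11}\to\pi^2/4$. So $\varrho_2>\varrho$ for small $\epsilon$. For large $n$, continuity gives the same inequality for all samples with $\lfloor n/2\rfloor$ points close to $-z_0$ and the rest close to $z_0$.

*Non-convergence.* The map $L=L_n$ is real analytic on $\Theta$, but it need not be locally invertible. Suppose that all orbits from an open ball $U$ about $\hat\theta_n$ stay in $\Theta$ and converge to $\hat\theta_n$.

Split $\mathbb R^p=E_+\oplus E_-$ according to the eigenvalues of $DL(\hat\theta_n)$ of modulus greater than one and at most one. Choose norms in which this matrix expands $E_+$ by at least $\lambda_+$ and $E_-$ by at most $\lambda_-$, where $\lambda_+>\lambda_->1$. Let $\mathcal B\subset U$ be a small closed ball about $\hat\theta_n$. If two points of $\mathcal B$ have a difference $\delta$ with $\|\delta_+\|\ge\|\delta_-\|$, then so do their images, and $\|\delta_+\|$ grows by a factor of at least $\lambda_-$. Hence the closed set $W$ of points whose whole orbit lies in $\mathcal B$ has empty interior.

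The maximal rank of $DL^k$ on $U$ is non-increasing in $k$. Say that it equals $r$ for all $k\ge m$. By analyticity it is attained on a dense open set. The increasing, relatively closed sets $\{\theta\in U:L^k(\theta)\in W\}$ cover $U$. By Baire's theorem one of them contains a ball $U'$, and some $\theta\in U'$ has $\operatorname{rank}DL^k(\theta)=r$ for all $k\ge m$.

Take $k$ so large that $L^k(U')\subset W$ and the orbit of $\eta=L^k(\theta)$ lies in the interior of $\mathcal B$. The map $L^m$ has constant rank $r$ near $\eta$, so it sends a neighbourhood of $\eta$ onto an $r$-dimensional manifold. Near $\theta$, the map $L^{m+k}$ is a submersion into this manifold with values in $W$. Thus $L^m$ sends a neighbourhood of $\eta$ into $W$. So $\eta$ is an interior point of $W$, a contradiction. ∎

*Proof of Corollary 3.7.* The first statement follows from Theorems 3.2 and 3.6. A truncated Pearson family is excluded by case 2 of Theorem 3.6. In an untruncated one, every finite endpoint is a zero of $\tau$. Up to affine maps and constant factors, the possibilities are as follows.

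| $\tau(x)$ | Interval | Family |
|---|---|---|
| $1$ | $\mathbb R$ | normal |
| $x$ or $x^2$ | $(0,\infty)$ | $X$ or $1/X$ is gamma |
| $x(1-x)$ | $(0,1)$ | beta |
| $x(1+x)$ | $(0,\infty)$ | $X/(1+X)$ is beta |
| $1+x^2$ | $\mathbb R$ | case 3 of Theorem 3.6 |

Example 2.1 and Theorems 3.3 and 3.4 cover the first four rows. ∎

### A.6 Proof of Theorem 4.1

Put $z=x-2$, $q=z^2-1$ and $y=\sqrt H\,q$. We use the equivalent statistic

$$T=\big(\tfrac12(3z-z^3),\ y,\ zy,\ -y^2\big)^\top,$$

for which $\theta_0=(0,0,0,1)^\top$. Constants below do not depend on $n$ or on large $H$. We have

$$\|T\|\le C(1+y^2),\qquad\|T'\|\le C\sqrt H(1+y^2),\qquad|T_1'|=\tfrac32|y|/\sqrt H. \tag{13}$$

*Step 1: the MLE.* Choose a fixed ball $\mathcal B$ about $\theta_0$ on which $|(\theta-\theta_0)^\top T|\le(1+y^2)/10$. On each component of $\{|z|\ge1/2\}$ substitute $y$ for $z$, with $2\sqrt H\,|dz|=|dy|/|z|$. The remaining interval has $y^2\ge9H/16$ and is negligible. It follows that $\sqrt H\int e^{-\delta y^2}dz$ is bounded for each $\delta>0$. By dominated convergence,

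$$2\sqrt H\int e^{\theta^\top T}dz\to\sum_{\sigma=\pm1}\int_{\mathbb R}\exp(\theta_1\sigma+\theta_2y+\theta_3\sigma y-\theta_4y^2)\,dy$$

uniformly on $\mathcal B$, together with all derivatives in $\theta$.

Consequently $I(\theta)$ is uniformly positive definite on $\mathcal B$, $I(\theta_0)\to\operatorname{diag}(1,\frac12,\frac12,\frac12)$, and

$$C^{-1}\sqrt He^{-1.1y^2}\le p_\theta\le C\sqrt He^{-0.9y^2},\qquad\theta\in\mathcal B. \tag{14}$$

By Lyapunov's central limit theorem,

$$\xi:=\sqrt n\,I(\theta_0)^{-1}\big(\overline{T(X)}-\mu(\theta_0)\big)\to N(0,\operatorname{diag}(1,2,2,2))$$

in distribution. The log-likelihood is concave, and uniformly strongly concave on $\mathcal B$. So the MLE exists with probability tending to one, and $\sqrt n(\hat\theta_n-\theta_0)=\xi+o_{\mathbb P}(1)$. This proves (a).

Since $\max_iy(X_i)^2=O_{\mathbb P}(\log n)$, we also have

$$\max_i\big|p_{\hat\theta_n}(X_i)/p_{\theta_0}(X_i)-1\big|\to0\quad\text{in probability}. \tag{15}$$

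*Step 2: isolating the barrier.* From now on $\theta$ is either $\theta_0$ or $\hat\theta_n$. Let $U=p_\theta V_\theta$, regarded as a function of $z$. It is Lipschitz in $\theta\in\mathcal B$, uniformly in $z$ and $H$. By definition and by integration by parts, respectively,

$$K_n=\overline{UT'^\top/p_\theta},\qquad I=\int UT'^\top dz .$$

Write $U(z)=U(0)\mathbf 1_{|z|<1}+R(z)$. Up to sign, $R(z)$ is the integral of $(T-\mu)p_\theta$ from $z$ to one of $-2$, $0$, $\infty$, over an interval on which $|y|\ge|y(z)|$. By (13) and (14), $\|R\|\le Ce^{-0.8y^2}$. Hence $RT'^\top/p_\theta$ is bounded by $Ce^{0.4y^2}$, and its first column by $CH^{-1}e^{0.4y^2}$.

Put $G=\overline{RT'^\top/p_\theta}-\int RT'^\top dz$. Its first column is $O_{\mathbb P}(1/H)$. Moreover $G=o_{\mathbb P}(1)$. Indeed, the contribution of $\{|y|>M\}$ is uniformly small for large $M$, by the bound just obtained. On $\{|y|\le M\}$ we may replace $\theta$ by $\theta_0$ with error $o_{\mathbb P}(1)$ and apply Chebyshev's inequality.

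Let $e_1$ be the first unit vector and $w=\overline{\mathbf 1_{|z|<1}T'/p_\theta}$. Since $\int_{-1}^1T'dz=2e_1$,

$$K_n=I+U(0)(w-2e_1)^\top+G,\qquad Ie_1=2U(0)+O(1/H).$$

Therefore

$$I^{-1}K_n=\mathrm{Id}+\big(\tfrac12e_1+O(1/H)\big)(w-2e_1)^\top+I^{-1}G. \tag{16}$$

*Step 3: the part of the barrier covered by the sample.* For every fixed bounded measurable $\phi$,

$$\overline{\mathbf 1_{|z|<1}\,\phi(z)/p_\theta}\to\int_{z_c<|z|<1}\phi\,dz\quad\text{in probability}. \tag{17}$$

By (15) it suffices to take $\theta=\theta_0$, where $p_\theta\asymp\sqrt He^{-Hq^2}$. Fix $\epsilon>0$ and split $(-1,1)$ into three sets.

- On $\{q^2<c-\epsilon\}$, the average has mean equal to the integral of $\phi$ over that set. Its variance is at most $Ce^{(c-\epsilon)H}/n\to0$.
- The set $\{q^2>c+\epsilon\}$ contains no observation with probability tending to one.
- The remaining set contributes, in $L^1$, at most a constant times its length. This tends to zero with $\epsilon$.

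This proves (17). We apply it to

$$T_1'=\tfrac32(1-z^2),\qquad T_2'/\sqrt H=2z,\qquad T_3'/\sqrt H=3z^2-1,\qquad T_4'/H=-4zq .$$

The second and fourth functions are odd. Hence, in probability,

$$w_1\to2\nu(c),\qquad\frac{w_2}{\sqrt H}\to0,\qquad\frac{w_3}{\sqrt H}\to2(z_c-z_c^3),\qquad\frac{w_4}H\to0. \tag{18}$$

*Step 4: proof of (b).* By (16) and (18), the $(1,1)$ entry of $I^{-1}K_n$ tends to $\nu(c)$, and its lower right $3\times3$ block tends to the identity. The rest of the first row is $o_{\mathbb P}(H)$, and the rest of the first column is $O_{\mathbb P}(1/H)$. Its characteristic polynomial therefore tends to $(t-\nu(c))(t-1)^3$. By (3), $\varrho_n\to1/\nu(c)-1$.

This limit exceeds one exactly when $z_c^3-3z_c+1<0$, that is, when $z_c>2\cos(4\pi/9)$. This is equivalent to $c<(1-4\cos^2(4\pi/9))^2=c_*$. Likewise, the limit is less than one exactly when $c>c_*$.

*Step 5: proof of (c).* Take $\theta=\theta_0$ and put $D=\sqrt n(L_n(\theta_0)-\theta_0)$, so that $I^{-1}K_nD=\xi$.

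If $c>1$, then $w$ has mean $2e_1$ and variance at most $CH^2e^H/n\to0$. So $I^{-1}K_n\to\mathrm{Id}$ and $D=\xi+o_{\mathbb P}(1)$, as required.

Now let $0<c<1$. We first sharpen the bound on $w_4$. By Step 3 and the Gaussian tail bound in $y$, with probability tending to one all observations in $\{|z|<1\}$ lie in

$$\{z_c/2\le|z|<1,\ y^2\le\log n\}.$$

Restricted to this symmetric set, $w_4$ has mean zero and variance at most

$$\frac Cn\int_0^{\sqrt{\log n}}y^2e^{y^2}dy\le C\sqrt{\log n}.$$

Hence $w_4=o_{\mathbb P}(\sqrt H)$.

Fix $M$ and consider the event $\{\|D\|\le M\}$. On it, the third row of $I^{-1}K_nD=\xi$ gives $D_3=\xi_3+o_{\mathbb P}(1)$. The first row, divided by $\sqrt H$, gives $(z_c-z_c^3)D_3=o_{\mathbb P}(1)$. Since $0<z_c<1$ and $\xi_3$ has a continuous limit law, the probability of this event tends to zero. ∎
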